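# The Matérn Covariance Function and its Best Link to Markov Random Fields on the Circle and on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $n$ equally spaced points of the circle, the circular Matérn covariance of order $\alpha=1$ is exactly that of a conditional autoregressive (CAR) model. For $\alpha=2$, a CAR model with error of order $n^{-2}$ is known. We study the smallest covariance error attainable by any Gaussian Markov random field with $K$ neighbors per site on average. For every integer $\alpha\ge2$ and $4\alpha-2\le K\le n-2$, this error has exact order $n^{1-2\alpha}\rho_\alpha^{K/2}$, where $-\rho_\alpha$ is a zero of an Euler–Frobenius polynomial. An explicit CAR model attains this order. We then consider quasi-uniform sites on any closed manifold of dimension $d$ and any real $\alpha>d/2$. Boundedly many neighbors, without latent variables, always give error $O(n^{1-2\alpha/d})$. This rate is optimal except when $d=\alpha=1$. For non-integer $\alpha$, the exact order in both parameters is $n^{1-2\alpha/d}K^{-1-2\alpha/d}$.

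## 1. Introduction.

A Gaussian random field is usually specified by a covariance function, and a Gaussian Markov random field by a sparse precision matrix. Building on Whittle (1963) and Besag (1981), Lindgren et al. (2011) connected the two descriptions through a stochastic partial differential equation (SPDE) whose solutions are Matérn fields. Huang and Li (2022) made this link explicit on the circle, where the SPDE leads to the circular Matérn covariance of Guinness and Fuentes (2016). On $n$ equally spaced sites, their CAR model is exact for order $\alpha=1$ and has covariance error of order $n^{-2}$ for $\alpha=2$. They indicate how to compute formulae for higher integer orders, and leave spheres and other manifolds for later work. In this paper we ask how accurate the link can be when the Markov random field is chosen in the best possible way.

Rue and Tjelmeland (2002) studied this question numerically on lattices, and Guinness (2022) showed that the usual SPDE precision matrices need not approach the true ones as a grid is refined. For integer $\alpha$ on metric graphs, which include the circle, an exact Markov representation is available once derivatives of the field are added as variables (Bolin et al., 2023). Finite element methods have known covariance error bounds (Cox and Kirchner, 2020; Almeida-Sousa et al., 2026). For non-integer $\alpha$, Bolin et al. (2024) retain the finite element rate with a sum of $O(\log^2n)$ independent Markov fields. Harbrecht et al. (2024) obtain precision matrices with $O(n)$ nonzero entries on manifolds, for wavelet coefficients rather than for values at the sites. For differential operators, Schäfer et al. (2021a) reach accuracy $\varepsilon$, in a stronger sense than ours, with inverse Cholesky factors having $O(n\log^d(n/\varepsilon))$ entries. These results concern particular constructions. We optimize over all graphs on the given sites, allow no additional variables, and prove lower bounds as well as upper bounds.

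After setting up the Matérn field in Section 2, we begin Section 3 on the circle. For $\alpha=2$, one more neighbor on each side improves the error from $n^{-2}$ to $n^{-3}$. For every integer $\alpha\ge2$, Theorem 3.1 gives the exact order of the best error, jointly in $n$ and in the number $K$ of neighbors. No irregular graph or inhomogeneous model beats our homogeneous CAR model by more than a constant factor.

Theorem 3.2 then treats scattered sites on any closed manifold and every real $\alpha>d/2$. With a sufficiently large fixed number of neighbors, the best error has order $n^{1-2\alpha/d}$. The only exception is the exact case $d=\alpha=1$ of Huang and Li. Thus the rate in $n$ has the same form whether or not $\alpha$ is an integer. Integrality matters for the dependence on $K$: the error decays exactly like $K^{-1-2\alpha/d}$ for non-integer $\alpha$, and at least as fast as $\exp(-cK^{1/d})$ for integer $\alpha$.

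The general construction adapts level-dependent truncation from wavelet matrix compression (Dahmen et al., 2006). We apply it to a hierarchy of subsamples of the sites, so that sparsity survives the return to the original variables. Subsampling without vanishing moments also appears in Schäfer et al. (2021b), and Harbrecht and Rosi (2026) compress kernel matrices with interpolets. The longer derivations are in the appendices.

## 2. Matérn covariance function and SPDE on compact manifolds.

Let $M$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary. Fix $\kappa>0$ and $\alpha>d/2$, and put $A=\kappa^2-\Delta$ and $\nu=\alpha-d/2$. The solution of the SPDE $A^{\alpha/2}X=\mathcal W$, with $\mathcal W$ white noise, has covariance
$$
G(x,y)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}H_t(x,y)\,dt, \tag{1}
$$
where $H_t$ is the kernel of $e^{-tA}$. On the circle $\mathbb R/\mathbb Z$ this is the circular Matérn covariance
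$$
G(x,y)=\sum_{k\in\mathbb Z}\frac{e^{2\pi \mathrm i k(x-y)}}{(\kappa^2+(2\pi k)^2)^\alpha}.
$$

The kernel $H_t$ is positive and has integral at most one in each variable. We use the classical Gaussian bounds (Cheng et al., 1981; Li and Yau, 1986)
$$
|\nabla_x^kH_t(x,y)|\le C_k\,t^{-(d+k)/2}e^{-ct}e^{-c\operatorname{dist}(x,y)^2/t},\qquad t>0, \tag{2}
$$
$$
H_t(x,y)\ge c\,t^{-d/2}e^{-C\operatorname{dist}(x,y)^2/t},\qquad 0<t\le1. \tag{3}
$$

Let $\mathcal X\subset M$ be a set of $n$ sites. We assume it is quasi-uniform: for some $h>0$ and a fixed $\gamma\geq 1$,
$$
\operatorname{dist}(x,y)\ge h\quad(x\ne y\text{ in }\mathcal X),\qquad \operatorname{dist}(z,\mathcal X)\le\gamma h\quad(z\in M). \tag{4}
$$
Positive constants $c,C,K_0,n_0$ depend only on $M,\kappa,\alpha,\gamma$. The symbol $\asymp$ denotes two-sided bounds with such constants, so that $n\asymp h^{-d}$. We always assume $n\ge n_0$. Put $\delta(x,y)=\operatorname{dist}(x,y)/h$. We write $|v|_p$ for the unweighted $\ell^p$ norm of a vector on $\mathcal X$, or of the restriction of a function to $\mathcal X$.

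The covariance matrix and its normalized forms are
$$
\Sigma=(G(x,y))_{x,y\in\mathcal X},\qquad S=h^{-2\nu}\Sigma,\qquad \Omega=S^{-1}.
$$
Let $G_x=G(\cdot,x)$, let $S_x$ be the column of $S$ at $x$, and let $|b|_\Omega^2=b^T\Omega b$.

The function $G$ is the reproducing kernel of $H^\alpha(M)$ with inner product $\langle u,v\rangle_\alpha=\langle A^{\alpha/2}u,A^{\alpha/2}v\rangle_{L^2}$. The interpolant of $b\in\mathbb R^{\mathcal X}$ with least norm is therefore $u_b=\sum_y(\Sigma^{-1}b)_yG_y$, and
$$
b^T\Omega v=h^{2\nu}\langle u_b,v\rangle_\alpha\quad(v\in H^\alpha),\qquad |b|_\Omega=h^\nu\|u_b\|_\alpha. \tag{5}
$$

We need the following auxiliary estimate, which is proved in Appendix C.

**Lemma 2.1.** *There is a constant $a\in[0,1]$, positive when $\alpha$ is an integer, such that*
$$
|\Omega_{xy}|\le C(1+\delta(x,y))^{-d-2\alpha}e^{-a\delta(x,y)}. \tag{6}
$$

**Remark 2.1.** For integer orders, exponential decay of this kind is familiar from kernel interpolation (Hangelbroek et al., 2010). Our proof uses the inversion principle of Jaffard (1990) and treats all orders together.

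## 3. CAR models and the best link between the two random fields.

A centered Gaussian vector $Z$ on $\mathcal X$ with positive definite precision matrix $Q$ is the CAR model
$$
Z(x)\mid \{Z(y):y\ne x\}\ \sim\ N\Big(-\sum_{y\ne x}\frac{Q_{xy}}{Q_{xx}}Z(y),\ \frac1{Q_{xx}}\Big).
$$
Distinct sites $x,y$ are neighbors when $Q_{xy}\ne0$. Let $\mathcal Q_K$ be the set of positive definite matrices with at most $Kn$ nonzero off-diagonal entries. We study
$$
e(K)=\inf_{Q\in\mathcal Q_K}\ \max_{x,y\in\mathcal X}\big|(Q^{-1})_{xy}-G(x,y)\big|. \tag{7}
$$

**CAR model for $\alpha=2$ on the circle.**

Take $\mathcal X=\{j/n\}\subset\mathbb R/\mathbb Z$, $h=1/n$ and $s=\kappa^2/n^2$. For an integer $\alpha=m$, the circulant matrix $S=n^{2m-1}\Sigma$ has eigenvalues $f_m(2\pi k/n)$, where
$$
f_m(\theta)=\sum_{l\in\mathbb Z}\big(s+(\theta+2\pi l)^2\big)^{-m}.
$$
Put $w=2\cosh\sqrt s-2\cos\theta$ and $\phi(s)=\sinh\sqrt s/\sqrt s$. Then
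$$
f_1=\phi/w,\qquad \partial_sw=\phi,\qquad f_{m+1}=-\partial_sf_m/m. \tag{8}
$$
A positive cosine polynomial $\Phi$ of degree $p<n/2$ defines a homogeneous CAR model with $p$ neighbors on each side. Its precision matrix is the circulant with eigenvalues $n^{2m-1}\Phi(2\pi k/n)$. By Fourier inversion, its covariance error is at most $n^{1-2m}\sup_\theta|1/\Phi-f_m|$.

For $m=2$, equation (8) gives $f_2=(\phi^2-\phi'w)/w^2$. The model of Huang and Li (2022) takes $\Phi$ proportional to $w^2$. We take instead
$$
\Phi=\frac{w^2(\phi^2+\phi'w)}{\phi^4},\qquad\text{so that}\qquad \frac1\Phi-f_2=\frac{\phi'^2}{\phi^2+\phi'w}. \tag{9}
$$
As $n\to\infty$, the last expression tends uniformly to $1/\{6(8-2\cos\theta)\}$, which has mean $1/(12\sqrt{15})$.

**Remark 3.1.** The six-neighbor model (9) therefore has maximal error asymptotic to $n^{-3}/(12\sqrt{15})$. The closed form of Huang and Li gives $n^{-2}\coth(\kappa/2)/(12\kappa)$ for their four-neighbor model.

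**CAR model for integer $\alpha$ on the circle.**

Let $m\ge2$. By (8), $f_m=E_s(w)/w^m$, where $E_s$ is a polynomial of degree at most $m-1$ with coefficients analytic in $s$. At $s=0$, Poisson summation gives
$$
E_0(2-2\cos\theta)=\sum_{l}\Big(\frac{2\sin(\theta/2)}{\theta+2\pi l}\Big)^{2m}=\sum_{|j|<m}B_{2m}(j)e^{\mathrm ij\theta},
$$
where $B_{2m}$ is the centered cardinal B-spline of degree $2m-1$. The Euler–Frobenius polynomial $\sum_jB_{2m}(j)z^{j+m-1}$ has $2m-2$ simple negative zeros, which form $m-1$ reciprocal pairs (Schoenberg, 1973). Let $\rho_m$ be the largest modulus of a zero inside the unit disc. For example, $\rho_2=2-\sqrt3$.

For large $n$, perturbation of simple zeros now gives
$$
E_s(w)=c_s\prod_{k=1}^{m-1}(w_k-w),\qquad w_k-w=z_k+z_k^{-1}+2\cos\theta. \tag{10}
$$
Here $c_s\asymp1$, and the numbers $z_1>\dots>z_{m-1}$ lie within $O(n^{-2})$ of distinct limits in $(0,1)$. In particular, $z_1^j\asymp\rho_m^j$ for $0\le j\le n$. We also use the expansion
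$$
\frac1{z+z^{-1}+2\cos\theta}=\frac z{1-z^2}\sum_{j\in\mathbb Z}(-z)^{|j|}e^{\mathrm ij\theta},\qquad 0<z<1. \tag{11}
$$

Let $T$ be the Taylor polynomial of degree $m-1$ of $1/E_s$ at $w=0$. By (10) its coefficients are positive, so $T(w)\ge c$ for $w\ge0$. The rational function
$$
g=(1/E_s-T)/w^m
$$
vanishes at infinity and has no pole at zero. It is thus a combination of the functions $1/(w_k-w)$, with bounded coefficients. Let $g_p$ be its Fourier partial sum of degree $p-2m$. By (11), $|g-g_p|\le C\rho_m^p$. Define
$$
\Psi=T+w^mg_p,\qquad \Phi=w^m\Psi. \tag{12}
$$
Since $\Psi-1/E_s=w^m(g_p-g)$, we have $\Psi\ge c$ once $p$ exceeds a constant $p_0\geq 2m$. For $2m-1\le p\le p_0$ we use $g_p=0$ instead, and both bounds still hold. In either case $\Phi$ is a positive cosine polynomial of degree at most $p$, and
$$
\Big|\frac1\Phi-f_m\Big|=\frac{E_s}{\Psi}\,|g-g_p|\le C\rho_m^p. \tag{13}
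$$

To compare this model with all others, we use a lemma that holds on every manifold.

**Lemma 3.1.** *Let $\omega=\max_x\sum_y|\Omega_{xy}|$. Suppose that $Q$ is positive definite, its row $x$ has at most $k$ nonzero entries, and $Q_{xy}=0$. Then the largest entry of $|Q^{-1}-\Sigma|$ is at least*
$$
h^{2\nu}\min\Big\{\frac1{2k\omega},\ \frac{|\Omega_{xy}|}{2\omega^2}\Big\}.
$$

*Proof.* Put $\widetilde Q=h^{2\nu}Q$. Let $\varepsilon$ be the largest entry of $|\widetilde Q^{-1}-S|$, and let $\ell=\sum_z|\widetilde Q_{xz}|$. The identity $\Omega-\widetilde Q=\widetilde Q(\widetilde Q^{-1}-S)\Omega$ gives
$$
|\Omega_{xz}-\widetilde Q_{xz}|\le\ell\varepsilon\omega\qquad\text{for all }z.
$$
Summing over the nonzero entries of the row yields $\ell\le\omega+k\ell\varepsilon\omega$. If $k\varepsilon\omega\le1/2$, then $\ell\le2\omega$, and the choice $z=y$ gives $|\Omega_{xy}|\le2\omega^2\varepsilon$. $\square$

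By (6), we always have $\omega\le C$.

**Theorem 3.1.** *Let $\alpha=m\ge2$ be an integer, and take $n\ge n_0$ equally spaced sites on the circle. Uniformly over integers $4m-2\le K\le n-2$,*
$$
e(K)\asymp n^{1-2m}\rho_m^{K/2}.
$$
*The homogeneous CAR model (12) with $p=\lfloor K/2\rfloor$ attains this order.*

*Proof.* The upper bound follows from (13). Appendix A shows that the entry of $\Omega$ at lag $j$ satisfies
$$
|\Omega_{0j}|\ge c\rho_m^j,\qquad 0\le j\le n/2. \tag{14}
$$
For any $Q\in\mathcal Q_K$, some site has at most $K$ neighbors. Since $K\le n-2$, it has a non-neighbor at a lag between $1$ and $K/2+1$. Lemma 3.1 bounds the error below by $cn^{1-2m}\min\{(K+1)^{-1},\rho_m^{K/2}\}$, which is at least $cn^{1-2m}\rho_m^{K/2}$. $\square$

**CAR model for general $\alpha$ on manifolds.**

Fourier diagonalization is not available for scattered sites, but the rate in $n$ persists.

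**Theorem 3.2.** *Let $\alpha>d/2$, and let $\mathcal X\subset M$ satisfy (4) with $n\ge n_0$.*

*(a) If $\alpha$ is not an integer, then uniformly for $K_0\le K\le cn$,*
$$
e(K)\asymp n^{1-2\alpha/d}K^{-1-2\alpha/d}.
$$

*(b) If $\alpha$ is an integer, then for all $K\ge K_0$,*
$$
e(K)\le Cn^{1-2\alpha/d}\exp(-cK^{1/d}).
$$
*Unless $d=\alpha=1$, we also have $e(K)\ge c_Kn^{1-2\alpha/d}$ for every $K$ and all $n\ge n_K$. The constants $c_K>0$ and $n_K$ depend only on $K,M,\kappa,\alpha,\gamma$.*

*(c) The upper bounds in (a) and (b) are attained by matrices which satisfy, as quadratic forms,*
$$
(1-CK^{-2\alpha/d})\Sigma^{-1}\le Q\le(1+CK^{-2\alpha/d})\Sigma^{-1}.
$$

*(d) For every $\alpha>d/2$, there is a CAR model with error at most $Cn^{1-2\alpha/d}$ in which every site has at most $C$ neighbors.*

The construction uses a decomposition of the identity into scales $2^ih$, which we obtain in Appendix B.

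**Lemma 3.2.** *There are finitely many matrices $D_0,D_1,\dots$ on $\mathbb R^{\mathcal X}$, with sum $I$, having the following properties. The nonzero columns of $D_i$ are indexed by at most $Cn2^{-id}$ sites, lying in a union of two $2^ih$-separated sets. Moreover, $(D_i)_{xy}=0$ when $\delta(x,y)>C2^i$. For all $x\in\mathcal X$ and $b\in\mathbb R^{\mathcal X}$,*
$$
|D_iS_x|_1\le C4^{\alpha i},\qquad |D_ib|_2\le C2^{\alpha i}|b|_\Omega\qquad(i\ge0), \tag{15}
$$
$$
|\Omega D_iS_x|_2\le C2^{-id/2},\qquad|\Omega D_ib|_2\le C2^{-\alpha i}|b|_\Omega\qquad(i\ge1). \tag{16}
$$

Fix $\beta$ with $4\alpha/(4\alpha+d)<\beta<1$, and put $L=(4\alpha+2)/d$. Given $R\ge1$, call a pair $(i,j)$ *balanced* if $i\le L(j+R)$ and $j\le L(i+R)$. Let $\Omega^{[r]}$ be $\Omega$ with all entries at $\delta(x,y)>r$ set to zero. Our CAR model has the symmetric precision matrix $Q=h^{-2\nu}\widetilde Q$, where
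$$
\widetilde Q=\sum_{(i,j)\text{ balanced}}D_i^T\,\Omega^{[r_{ij}]}D_j,\qquad r_{ij}=R\,2^{\beta(i+j)}. \tag{17}
$$

*Proof of the upper bounds in (a) and (b), and of (c).* We first count neighbors. A nonzero entry of the $(i,j)$ term joins a column site of $D_i$ to a column site of $D_j$ with $\delta\le r_{ij}+C2^{\max(i,j)}$. The number of such entries is at most
$$
Cn2^{-d(i+j)}\big(r_{ij}^d+2^{d\max(i,j)}\big)=Cn\big(R^d2^{-d(1-\beta)(i+j)}+2^{-d\min(i,j)}\big).
$$
At most $C(k+R)$ balanced pairs have $\min(i,j)=k$. Summing, we find that $\widetilde Q$ has at most $C_0R^dn$ nonzero entries.

Next we estimate
$$
F=\Omega-\widetilde Q=\sum_{\text{balanced}}D_i^T(\Omega-\Omega^{[r_{ij}]})D_j+\sum_{\text{unbalanced}}D_i^T\Omega D_j .
$$
For $r\ge R$, inequality (6) bounds the largest entry, the Euclidean row norms and the absolute row sums of $\Omega-\Omega^{[r]}$. These give, respectively,
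$$
|u^T(\Omega-\Omega^{[r]})v|\le Ce^{-aR}r^{-2\alpha}\min\big\{r^{-d}|u|_1|v|_1,\ r^{-d/2}|u|_1|v|_2,\ |u|_2|v|_2\big\}.
$$
Let $|b|_\Omega=1$. By (15), the balanced terms contribute to $S_x^TFS_y$, $S_x^TFb$ and $b^TFb$ at most $Ce^{-aR}$ times
$$
R^{-2\alpha-d}\sum_{i,j}2^{(i+j)(2\alpha-\beta(2\alpha+d))},\quad
R^{-2\alpha-d/2}\sum_{i,j}2^{(i+j)(2\alpha-\beta(2\alpha+d/2))},\quad
R^{-2\alpha}\sum_{i,j}2^{(i+j)\alpha(1-2\beta)},
$$
respectively. All three series converge by the choice of $\beta$.

For unbalanced terms with $i>L(j+R)$, use $|u^TD_i^T\Omega D_jv|\le|\Omega D_iu|_2|D_jv|_2$. By (15), (16) and $\alpha>d/2$, their contribution to each of the three quantities is at most
$$
C\sum_j4^{\alpha j}\sum_{i>L(j+R)}2^{-id/2}\le C2^{-(2\alpha+1)R}\le C4^{-R}.
$$
The terms with $j>L(i+R)$ are treated symmetrically. With $\varepsilon=R^{-d-2\alpha}e^{-aR}$, and recalling $a\le1$, we have proved
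$$
|S_x^TFS_y|\le C\varepsilon,\qquad|S_x^TFb|\le C\varepsilon^{1/2}|b|_\Omega,\qquad|b^TFb|\le CR^{-2\alpha}|b|_\Omega^2. \tag{18}
$$

When $R$ exceeds a constant, the last bound gives $\widetilde Q\ge\Omega/2$. Hence $\widetilde Q$ is positive definite and $\widetilde Q^{-1}\le2S$. The second bound then gives
$$
(FS_x)^T\widetilde Q^{-1}(FS_x)\le2\sup_{|b|_\Omega=1}(b^TFS_x)^2\le C\varepsilon.
$$
Now use the identity
$$
\widetilde Q^{-1}-S=SFS+SF\widetilde Q^{-1}FS.
$$
By (18) and the Cauchy–Schwarz inequality, every entry on the right is $O(\varepsilon)$. Finally, take $R=(K/C_0)^{1/d}$ and note that $h^{2\nu}\asymp n^{1-2\alpha/d}$. This gives both upper bounds, and the last inequality in (18) gives (c). $\square$

The lower bounds are proved in Appendix D, and part (d) in Appendix E.

**Remark 3.2.** The exception in (b) is necessary. When $d=\alpha=1$, the least-norm interpolant of a coordinate vector vanishes outside the two adjacent arcs. By (5), each site then has only two neighbors in $\Omega$, so $e(2)=0$. Theorem 3.2 shows that this known case is the only one in which a bounded number of neighbors gives an exact link for arbitrarily large $n$.

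**Remark 3.3.** Formula (17) uses entries of the true precision matrix, and we make no claim about the cost of computing it. The model in (d) is a different one and is not claimed to satisfy (c). For integer $\alpha$, we determine the exact dependence on $K$ only in the setting of Theorem 3.1.

## Appendix A.

Here we prove (14). Let $\omega_j$ be the Fourier coefficients of $1/f_m=w^m/E_s(w)$, so that $\Omega_{0j}=\sum_l\omega_{j+ln}$.

After the substitution $\theta\mapsto\theta+\pi$, each of the factors $w$ and $1/(w_k-w)$ has nonnegative Fourier coefficients, by (11). Each also has constant term at least $c$. Keeping the $j$th coefficient of $1/(w_1-w)$ and the constant terms of the other factors gives $|\omega_j|\ge cz_1^{|j|}$.

By partial fractions, $1/f_m$ is a linear function of $w$ plus a combination of the $1/(w_k-w)$. The coefficients $-w_k^m/E_s'(w_k)$ have modulus $\asymp1$. Thus, for a fixed $\lambda<1$ and a number $\eta$ with $|\eta|\asymp1$,
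$$
\omega_j=\eta(-z_1)^{|j|}+O\big((\lambda z_1)^{|j|}\big).
$$
For $0\le j\le n/2$ it follows that
$$
\Omega_{0j}=\eta\,\frac{(-z_1)^j+(-z_1)^{n-j}}{1-(-z_1)^n}+O\big((\lambda z_1)^j\big).
$$
The numerator has modulus at least $(1-z_1)z_1^j$. This proves (14) for $j$ larger than a constant $j_0$. For $j\le j_0$ we have $\Omega_{0j}=\omega_j+O(z_1^{n/2})$, and the lower bound on $|\omega_j|$ proves (14) for large $n$. $\square$

## Appendix B.

In this appendix we construct the matrices of Lemma 3.2. Fix an even integer $q>2\alpha$ and put $h_i=2^ih$. Let $\mathcal X_i$ be a maximal $h_i$-separated subset of $\mathcal X$, so that $\mathcal X_0=\mathcal X$. Every point of $M$ is within $(\gamma+1)h_i$ of $\mathcal X_i$.

We use local polynomial reproduction (Wendland, 2005, Chapter 3). Take a large constant $C_*$, and then $h_*\le1$ with $C_*h_*$ small relative to the injectivity radius. Suppose $i\ge1$ and $h_i\le h_*$. For each $y\in\mathcal X_i$, fit a polynomial of degree less than $q$, in normal coordinates at $y$, to the values of a function $v$ on $\mathcal X_i\cap B(y,C_*h_i)$ by least squares.

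By Markov's inequality for polynomials, the maximum of such a polynomial on the ball is at most twice its maximum on these sites. The number of these sites is bounded, so the fits are uniformly stable. Combine the fits with a smooth partition of unity at scale $h_i$. This gives an operator
$$
P_iv=\sum_{y\in\mathcal X_i}v(y)\varphi_{iy},\qquad \operatorname{supp}\varphi_{iy}\subset B(y,Ch_i),\qquad|\nabla^k\varphi_{iy}|\le Ch_i^{-k}\quad(k\le q). \tag{19}
$$
Each fit reproduces polynomials, so Taylor's theorem and the product rule give
$$
|\nabla^k(v-P_iv)(z)|\le Ch_i^{q-k}\max_{l\le q}\ \sup_{B(z,Ch_i)}|\nabla^lv|,\qquad k\le q. \tag{20}
$$
Set $P_0=I$, and set $P_i=0$ when $h_i>h_*$. Then (20) holds trivially in these cases too.

Define $D_i=P_i-P_{i+1}$. Restricted to $\mathcal X$, these operators are matrices with sum $I$ and with the support properties in Lemma 3.2. For $i\ge1$, $D_iv$ is also a smooth function on $M$.

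Let $p\in\{1,2\}$, $g\in L^p$ and $v=D_ie^{-tA}g$. With $\mu_p(\tau)=\min(\tau^{d/(2p)},\tau^{q/2})$, we claim that
$$
h^{d/p}|v|_p+h_i^k\|\nabla^kv\|_{L^p}\le C\mu_p(h_i^2/t)\,\|g\|_{L^p}, \tag{21}
$$
where $k=0$ if $i=0$, and $0\le k\le q$ if $i\ge1$.

If $t\le h_i^2$, then (2) and separation give $\sum_{y\in\mathcal X_i}H_t(y,z)\le Ct^{-d/2}$. By Jensen's inequality,
$$
h_i^d\sum_{y\in\mathcal X_i}|e^{-tA}g(y)|^p\le C(h_i^2/t)^{d/2}\|g\|_{L^p}^p .
$$
The same holds on $\mathcal X_{i+1}$. Then (21) follows from (19) and, when $i=0$, the contractivity of $e^{-tA}$ on $L^p$.

If $t>h_i^2$, then (2) and (20) bound the kernel of $h_i^k\nabla^kD_ie^{-tA}$ by
$$
C(h_i^2/t)^{q/2}\,t^{-d/2}e^{-c\operatorname{dist}(z,z')^2/t}.
$$
Schur's test gives (21), using in the variable $z$ either volume measure or $h^d$ times counting measure on $\mathcal X$. This proves the claim.

For $i\ge1$, the spectral inequality $\|A^\alpha v\|_{L^2}\le\|v\|_{L^2}^{1-2\alpha/q}\|A^{q/2}v\|_{L^2}^{2\alpha/q}$ shows that $h_i^{2\alpha}\|A^\alpha v\|_{L^2}$ also satisfies the bound (21) with $p=2$.

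We apply these bounds under the integrals
$$
u=\frac1{\Gamma(\alpha/2)}\int_0^\infty t^{\alpha/2-1}e^{-tA}A^{\alpha/2}u\,dt,\qquad
G_x=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-tA/2}H_{t/2}(\cdot,x)\,dt.
$$
Here $u\in H^\alpha$, $\|H_t(\cdot,x)\|_{L^1}\le1$ and $\|H_t(\cdot,x)\|_{L^2}\le Ct^{-d/4}$. The resulting integrals converge at zero because $\alpha>d/2$, and at infinity because $q>2\alpha$. We obtain
$$
\|D_iu\|_{L^2}+h^{d/2}|D_iu|_2\le Ch_i^\alpha\|u\|_\alpha,\qquad h^d|D_iG_x|_1\le Ch_i^{2\alpha}, \tag{22}
$$
$$
\|A^\alpha D_iu\|_{L^2}\le Ch_i^{-\alpha}\|u\|_\alpha,\qquad\|A^\alpha D_iG_x\|_{L^2}\le Ch_i^{-d/2}\qquad(i\ge1). \tag{23}
$$
Taking $u=u_b$ in (22) and using (5) proves (15).

Writing $u=D_0u+P_1u$, we also recover the standard sampling inequality (compare Narcowich et al., 2005)
$$
\|u\|_{L^2}\le C\big(h^\alpha\|u\|_\alpha+h^{d/2}|u|_2\big). \tag{24}
$$
Smooth bumps with disjoint supports of radius $h/3$ give an interpolant $v_b$ of $b$ with
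$$
\|(I+h^2A)^{\alpha/2}v_b\|_{L^2}\le\|(I+h^2A)^{q/2}v_b\|_{L^2}\le Ch^{d/2}|b|_2. \tag{25}
$$
Hence $\|u_b\|_\alpha\le\|v_b\|_\alpha\le Ch^{-\nu}|b|_2$, and (24) gives $\|u_b\|_{L^2}\le Ch^{d/2}|b|_2$.

For smooth $v$, equation (5) reads $b^T\Omega v=h^{2\nu}\langle u_b,A^\alpha v\rangle_{L^2}$. Therefore
$$
|\Omega v|_2\le Ch^{2\nu+d/2}\|A^\alpha v\|_{L^2}.
$$
Apply this to $v=h^{-2\nu}D_iG_x$ and to $v=D_iu_b$. Together with (23), it proves (16). $\square$

## Appendix C.

We now prove Lemma 2.1. Partition $M$ into the Voronoi cells $V_x$ of the sites. Operators between the spaces $L^2(M)=\bigoplus_xL^2(V_x)$ and $\mathbb R^{\mathcal X}$ then become block matrices indexed by $\mathcal X$.

Put $\sigma=d+2\alpha$. For non-integer $\alpha$, say that $T$ *decays* if $\|T_{xy}\|\le C(1+\delta(x,y))^{-\sigma}$. For integer $\alpha$, require $\|T_{xy}\|\le Ce^{-c\delta(x,y)}$ instead. A ball of radius $rh$ contains at most $C(1+r)^d$ sites. It follows that decaying operators are uniformly bounded, and that their sums, products and adjoints decay.

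*If $B$ is self-adjoint, decays, and satisfies $B\ge cI$, then $B^{-1}$ decays.* This is a form of Jaffard's lemma, and we include the argument to make the uniformity clear. Put $T=I-B/C$, with $C$ chosen so that $\|T\|\le\lambda$ for a constant $\lambda\in(0,1)$.

In the exponential case, $\|(T^k)_{xy}\|\le\min(\lambda^k,C^ke^{-c\delta(x,y)})$. Summing the Neumann series proves the claim.

In the polynomial case, let $[T]=\max_{x,y}(1+\delta(x,y))^\sigma\|T_{xy}\|$. Splitting a row at $\delta=r$ and optimizing over $r\ge1$ gives
$$
\sum_y\|T_{xy}\|\le C\inf_{r\ge1}\big(r^d\|T\|+r^{d-\sigma}[T]\big)\le C\|T\|^{1-d/\sigma}[T]^{d/\sigma}.
$$
In each product $T_{xz}T_{zy}$, one factor spans at least half the distance from $x$ to $y$. Hence $[T^2]\le C[T]^{1+d/\sigma}\|T\|^{1-d/\sigma}$, and the same holds for every power of $T$.

The numbers $t_k=\lambda^{-2^k}[T^{2^k}]$ thus satisfy $t_{k+1}\le Ct_k^{1+d/\sigma}$, so $\log t_k\le C(1+d/\sigma)^k$. Since $d<\sigma$, we get $\sum_k[T^{2^k}]\le C$. The claim follows from $(I-T)^{-1}=\prod_{k\ge0}(I+T^{2^k})$ and $[T'T'']\le C[T'][T'']$.

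We apply this to the operators
$$
\Lambda=(I+h^2A)^{-\alpha/2},\qquad N=(h^2A)^\alpha\Lambda^2,\qquad Ug=h^{d/2}(\Lambda g)|_{\mathcal X},\qquad B=N+U^*U.
$$
Write $\delta=\delta(x,y)$. Every point of $V_y$ is at distance at least $h\delta/2$ from $x$. The formula $\Lambda=\Gamma(\alpha/2)^{-1}\int_0^\infty t^{\alpha/2-1}e^{-t}e^{-th^2A}dt$ and (2) give
$$
\|U_{xy}\|\le C\int_0^\infty t^{\alpha/2-d/4-1}e^{-t-c\delta^2/t}\,dt\le Ce^{-c\delta}.
$$

For $N$ we use the Laplace transform
$$
\Big(\frac\tau{1+\tau}\Big)^\alpha=1-\int_0^\infty\zeta(t)e^{-t\tau}\,dt,\qquad\zeta(t)=\alpha\,{}_1F_1(\alpha+1;2;-t).
$$
The standard asymptotics of Kummer's function give $|\zeta(t)|\le C(1+t)^{-\alpha-1}$. The identity follows by termwise integration for $\tau>1$, and by analyticity for all $\tau>0$. For integer $\alpha$, Kummer's transformation shows that $\zeta(t)=\alpha e^{-t}{}_1F_1(1-\alpha;2;t)$ is $e^{-t}$ times a polynomial.

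By (2), and by contractivity when $t\le1$ and $\delta\le4\gamma$,
$$
\|(e^{-th^2A})_{xy}\|\le C(1+t)^{-d/2}e^{-c\delta^2/(1+t)}.
$$
Integrating against $|\zeta|$ shows that $N$ decays. Hence $B$ decays.

For $u=\Lambda g$, inequality (24) gives
$$
\langle Bg,g\rangle=h^{2\alpha}\|u\|_\alpha^2+h^d|u|_2^2\ge c\big(h^{2\alpha}\|u\|_\alpha^2+\|u\|_{L^2}^2\big)\ge c\|g\|_{L^2}^2.
$$
So $B^{-1}$ decays, and so does $UB^{-1}U^*$. By (25), the map $b\mapsto h^{-d/2}\Lambda^{-1}v_b$ is a uniformly bounded right inverse of $U$. Therefore $UB^{-1}U^*\ge cUU^*\ge cI$, and $(UB^{-1}U^*)^{-1}$ decays.

Finally, $UN^{-1}U^*=S$, so $BN^{-1}U^*=U^*(I+S)$. Applying $UB^{-1}$ gives $S=UB^{-1}U^*(I+S)$, that is,
$$
\Omega=(UB^{-1}U^*)^{-1}-I.
$$
Thus $\Omega$ decays, which proves (6). $\square$

## Appendix D.

This appendix proves the lower bounds in Theorem 3.2.

**Non-integer $\alpha$.** Let $r=Rh$, where $R$ exceeds a large constant and $r$ is below a small constant. Fix $z\in M$, and choose smooth bumps $u,v$ at scale $r$ with values in $[0,1]$ as follows. The function $u$ equals one on $B(z,r)$ and is supported in $B(z,2r)$. The function $v$ equals one at distances between $4r$ and $5r$ from $z$, and is supported at distances between $3r$ and $6r$. Interpolation between integer powers of $A$ bounds $\|A^\alpha u\|_{L^2}$ and $\|A^\alpha v\|_{L^2}$ by $Cr^{d/2-2\alpha}$.

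For non-integer $\alpha$ and $\tau>0$,
$$
\tau^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty t^{-\alpha-1}\Big(e^{-t\tau}-\sum_{0\le k<\alpha}\frac{(-t\tau)^k}{k!}\Big)dt.
$$
The supports of $u$ and $v$ are disjoint, so $\langle A^ku,v\rangle_{L^2}=0$ for integers $k\ge0$. Using positivity of $H_t$, and (3) for $r^2\le t\le2r^2$, we get
$$
|\langle u,v\rangle_\alpha|=\frac1{|\Gamma(-\alpha)|}\int_0^\infty t^{-\alpha-1}\langle e^{-tA}u,v\rangle_{L^2}\,dt\ge cr^{d-2\alpha}.
$$

Let $\tilde u,\tilde v$ be the least-norm interpolants of $u,v$ on $\mathcal X$. By orthogonality and (24),
$$
\|u-\tilde u\|_\alpha^2=\langle A^\alpha u,u-\tilde u\rangle_{L^2}\le Cr^{d/2-2\alpha}h^\alpha\|u-\tilde u\|_\alpha,
$$
and likewise for $v$. Hence
$$
|\langle u,v\rangle_\alpha-\langle\tilde u,\tilde v\rangle_\alpha|=|\langle u-\tilde u,v-\tilde v\rangle_\alpha|\le CR^{-2\alpha}r^{d-2\alpha}.
$$
For large $R$, equation (5) therefore gives $|u^T\Omega v|\ge cR^{d-2\alpha}$.

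The sum $u^T\Omega v$ has at most $CR^{2d}$ nonzero terms. By (6), each has modulus at most $CR^{-d-2\alpha}$. Consequently, at least $cR^{2d}$ pairs with $x\in B(z,2r)$ satisfy
$$
R\le\delta(x,y)\le8R,\qquad|\Omega_{xy}|\ge c_1R^{-d-2\alpha}. \tag{26}
$$
There are at least $cnR^{-d}$ disjoint balls of radius $2r$ in $M$. So at least $c_2nR^d$ ordered pairs satisfy (26), while each row contains at most $C_2R^d$ of them.

Let $Q\in\mathcal Q_K$ and $\lambda=2C_2/c_2$. At most $n/\lambda$ sites have more than $\lambda K$ neighbors. The other rows contain at least $c_2nR^d/2$ pairs satisfying (26). Choose $R=C_3K^{1/d}$, with $C_3$ large enough that this number exceeds $Kn$. The condition $K\le cn$ keeps $r$ small.

One of these pairs must have $Q_{xy}=0$. Lemma 3.1 then bounds the error below by
$$
ch^{2\nu}\min\{K^{-1},R^{-d-2\alpha}\}\ge cn^{1-2\alpha/d}K^{-1-2\alpha/d}.
$$
This completes part (a). $\square$

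**Integer $\alpha$.** Assume $(d,\alpha)\ne(1,1)$. Every $Q\in\mathcal Q_K$ has a row with at most $K+1$ nonzero entries. By Lemma 3.1, it suffices to prove the following statement. For each $k$ there is $c_k>0$ such that, for all small $h$, every row of $\Omega$ has more than $k$ entries of modulus at least $c_k$.

Suppose this fails. Then there is a sequence of site sets with $h\to0$, and sites $x$, such that all but at most $k$ entries of row $x$ tend to zero uniformly. Let $u$ be the least-norm interpolant of the coordinate vector at $x$. Then
$$
(h^2A)^\alpha u=h^d\sum_y\Omega_{xy}\,\boldsymbol\delta_y, \tag{27}
$$
where $\boldsymbol\delta_y$ is the Dirac mass at $y$. The bounds following (25), with interpolation and elliptic regularity, give $\|\nabla^lu\|_{L^2}\le Ch^{d/2-l}$ for $0\le l\le\alpha$.

Consider the rescaled functions $\xi\mapsto u(\exp_x(h\xi))$. Since $\alpha>d/2$, a subsequence converges locally uniformly to a bounded continuous function $f\in H^\alpha(\mathbb R^d)$. Along a further subsequence, the rescaled sites converge locally to a $1$-separated set $Y$, and every point of $\mathbb R^d$ is within $\gamma$ of $Y$. We have
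$$
f(0)=1,\qquad f=0\ \text{ on }Y\setminus\{0\}.
$$
The rescaled differential operators in (27) converge to $(-\Delta)^\alpha$, with smooth local convergence of the coefficients. The entries of $\Omega$ are bounded. Thus $(-\Delta)^\alpha f$ is a combination of Dirac masses on a set $Y_0\subset Y$ of at most $k$ points.

We first show that $f$ has compact support. Outside a ball it is polyharmonic, so interior estimates give
$$
|\nabla^lf(\xi)|\le C_l|\xi|^{-l}\sup_{|\xi'|\ge|\xi|/2}|f(\xi')|
$$
for large $|\xi|$. Every such $\xi$ is within $\gamma$ of a zero of $f$. Hence, for large $r$,
$$
\sup_{|\xi|\ge r}|f|\le\frac Cr\sup_{|\xi|\ge r/4}|f|.
$$
By iteration, $f$ and its derivatives decay faster than any power. A harmonic function outside a ball with this decay vanishes. For $d\ge2$ this follows from its expansion in spherical harmonics, and for $d=1$ from linearity. Applying this fact successively to $\Delta^{\alpha-1}f,\dots,\Delta f,f$ shows that $f$ vanishes outside a ball.

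If $d\ge2$, then $f$ is real analytic on the connected set $\mathbb R^d\setminus Y_0$. So $f\equiv0$, which contradicts $f(0)=1$.

If $d=1$, then $\alpha\ge2$, and $f$ is a $C^{2\alpha-2}$ spline of degree at most $2\alpha-1$ with knots in $Y$. Let $\xi_-\in Y$ be the left endpoint of its support. Between $\xi_-$ and the next point of $Y$, the function $f$ is a nonzero multiple of $(\xi-\xi_-)^{2\alpha-1}$. It does not vanish at that next point, which must therefore be $0$. Since $f(0)=1$, this gives $f'(0)>0$. The same argument from the right endpoint gives $f'(0)<0$, a contradiction. This completes part (b). $\square$

## Appendix E.

Finally we prove part (d), by distributing the edges of a coarser model over the unused sites.

Each set $\mathcal X_i$ of Appendix B satisfies (4) with $h_i$ and $\gamma+1$ in place of $h$ and $\gamma$. Let $K_0$ correspond to $\gamma+1$, and fix a constant $i\geq1$ so large that $(K_0+1)\#\mathcal X_i\le n$. The upper bounds already proved give a precision matrix $Q'$ on $\mathcal X_i$ with covariance error $O(h^{2\nu})$ and at most $K_0\#\mathcal X_i$ nonzero off-diagonal entries.

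Introduce a variable $u_x$ for each $x\in\mathcal X_i$, and a variable $v_{xy}$ for each ordered pair of neighbors in $Q'$. For each $x$, arrange $u_x$ and all the $v_{xy}$ in a chain. Consider the quadratic form
$$
\sum_xQ'_{xx}u_x^2+\sum_{(x,y)}Q'_{xy}v_{xy}v_{yx}+\lambda\sum_{\text{links of the chains}}(\text{difference along the link})^2. \tag{28}
$$
Each variable interacts with at most three others. On the subspace where the last sum vanishes, (28) equals $u^TQ'u$. Use the coordinates $u_x$ and $v_{xy}-u_x$, and take a Schur complement. This shows that (28) is positive definite for large $\lambda$, and that under the corresponding Gaussian law $\operatorname{cov}(u)\to Q'^{-1}$ as $\lambda\to\infty$. Fix $\lambda$ so that the entries differ by at most $h^{2\nu}$.

There are at most $n-\#\mathcal X_i$ variables $v_{xy}$. After adding independent standard normal variables if necessary, relabel them as $v_z$ with $z\in\mathcal X\setminus\mathcal X_i$. For $\eta>0$, define
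$$
Z(x)=u_x\quad(x\in\mathcal X_i),\qquad Z(z)=(P_iu)(z)+\eta v_z\quad(z\notin\mathcal X_i).
$$
This map is invertible, with $v_z=(Z(z)-P_iZ(z))/\eta$. Since $i$ is fixed, (19) shows that the inverse has boundedly many nonzero entries in every row and column. The same is then true of the precision matrix of $Z$.

It remains to bound the error. Write $Ju$ for the value of $Z$ at $\eta=0$. The matrix $J$ has bounded absolute row sums. By (15), for every $x\in\mathcal X$,
$$
|G_x-J(G_x|_{\mathcal X_i})|_\infty\le\sum_{j<i}|D_jG_x|_1\le Ch^{2\nu}.
$$
Apply this in each variable of $G$. If $\Sigma'$ is the Matérn covariance matrix on $\mathcal X_i$, we obtain $J\Sigma'J^T=\Sigma+O(h^{2\nu})$ entrywise. Also $\operatorname{cov}(u)=\Sigma'+O(h^{2\nu})$ entrywise, and $\operatorname{cov}(Z)\to J\operatorname{cov}(u)J^T$ as $\eta\to0$. A sufficiently small $\eta>0$ therefore gives covariance error $O(h^{2\nu})=O(n^{1-2\alpha/d})$. $\square$

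## References

Almeida-Sousa, K. J. R., Bolin, D. and Simas, A. B. (2026). Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise. arXiv:2608.08658.

Besag, J. (1981). On a system of two-dimensional recurrence equations. *J. R. Stat. Soc. B* 43.

Bolin, D., Simas, A. B. and Wallin, J. (2023). Statistical inference for Gaussian Whittle–Matérn fields on metric graphs. arXiv preprint.

Bolin, D., Simas, A. B. and Xiong, Z. (2024). Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference. *J. Comput. Graph. Statist.* 33. arXiv:2209.04670.

Cheng, S. Y., Li, P. and Yau, S.-T. (1981). On the upper estimate of the heat kernel of a complete Riemannian manifold. *Amer. J. Math.* 103.

Cox, S. G. and Kirchner, K. (2020). Regularity and convergence analysis in Sobolev and Hölder spaces for generalized Whittle–Matérn fields. *Numer. Math.* 146.

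Dahmen, W., Harbrecht, H. and Schneider, R. (2006). Compression techniques for boundary integral equations: asymptotically optimal complexity estimates. *SIAM J. Numer. Anal.* 43.

Guinness, J. (2022). Inverses of Matérn covariances on grids. *Biometrika* 109. arXiv:1912.11914.

Guinness, J. and Fuentes, M. (2016). Isotropic covariance functions on spheres: some properties and modeling considerations. *J. Multivariate Anal.* 143.

Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.

Harbrecht, H., Herrmann, L., Kirchner, K. and Schwab, C. (2024). Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. *Adv. Comput. Math.* 50. arXiv:2103.04424.

Harbrecht, H. and Rosi, L. A. (2026). Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation. arXiv:2608.22560.

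Huang, C. and Li, A. (2022). The circular Matérn covariance function and its link to Markov random fields on the circle. arXiv:2201.12856.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.

Lindgren, F., Rue, H. and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Rue, H. and Tjelmeland, H. (2002). Fitting Gaussian Markov random fields to Gaussian fields. *Scand. J. Statist.* 29.

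Schäfer, F., Katzfuss, M. and Owhadi, H. (2021a). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

Schäfer, F., Sullivan, T. J. and Owhadi, H. (2021b). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19.

Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. SIAM.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Whittle, P. (1963). Stochastic processes in several dimensions. *Bull. Int. Statist. Inst.* 40.
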